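# Order-Optimal Recovery of Non-Random Missing Multidimensional Time Series under the Temporal Isometric Delay-Embedding Transform

Claude

*Autonomous unpublished manuscript*

**Abstract.** The LRTC-TIDT model of Shu, Li, Jin and Zhou completes a multidimensional time series of length $t$ by minimizing the tensor nuclear norm of a delay embedding with window $k$. Their exact recovery theorem allows $h<k/(2\mu r(s+1))$ missing entries per temporal fiber, where $r$ is the t-SVD rank, $s$ the multi-rank sum and $\mu\ge s/r$ the incoherence parameter. This bound does not improve as the series grows longer. We remove the incoherence assumption and show that the worst-case threshold has order

$$\frac ks\Big[1+(2r+1)\Big((t/k)^{1/(2r+1)}-1\Big)\Big].$$

Recovery below a constant multiple of this value is proved for all $s\le k/4$, which covers every nontrivial case of the earlier theorem. Failure above another constant multiple is proved whenever $s/r$ divides $t$ and one spatial dimension, and in particular whenever $s=r$. Hence the model recovers gaps much longer than its window. We also sharpen the error bound under noise and determine the order of the maximal forecast horizon.

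## 1. Introduction

Sensor outages and forecasting tasks produce missing entries that follow no sampling distribution, and they often erase whole time slices. A common remedy is to arrange the series in a Hankel or convolution structure and complete it by nuclear norm minimization. The basic question is how many arbitrarily placed entries such a model can restore.

Shu, Li, Jin and Zhou [1], building on [2], studied this question for *Low-Rank Tensor Completion with Temporal Isometric Delay-embedding Transform* (LRTC-TIDT). They prove exact recovery when the minimum temporal sampling rate satisfies

$$\rho(\Omega)>1-\frac{k}{2\mu r(s+1)t}.\tag{1.1}$$

Conditions linear in the rank are known for closely related models. Convolution nuclear norm minimization, due to Liu and Zhang [3], coincides with LRTC-TIDT when its kernel has full spatial size. Li et al. [4] improve the constant of [3] for a variant that is given the right singular vectors of the target. Xu et al. [5] obtain an incoherence-free condition for square Hankel matrices, in the spirit of Donoho and Stark [6].

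These guarantees have three limitations. First, most of them require incoherence, and (1.1) is at least quadratic in $s$. Second, all of them require $h<k$, however long the series is. This is unavoidable if the embedded tensor is treated as unstructured, since $k$ consecutive missing times erase one of its horizontal slices. Third, they do not locate the point at which the model fails when $k$ is much smaller than $t$.

**Table 1.** Admissible numbers of missing entries per fiber. Here $\mu',\mu''\ge1$ are coherence parameters, and $\Phi$ is the bracket in the abstract.

| Result | Bound on $h$ | Incoherence-free | Grows with $t$ |
|---|---|---|---|
| Shu et al. [1] | $k/(2\mu r(s+1))$ | no | no |
| Liu and Zhang [3] | $k/(4\mu's)$ | no | no |
| Li et al. [4], singular vectors given | $k/(2\mu''s)$ | no | no |
| Xu et al. [5], one $k\times k$ Hankel matrix | at most $k/(2r)$ | yes | no |
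| This work | order $(k/s)\Phi$, with a converse | yes | yes |

We address these limitations by working with the temporal spectrum of a feasible perturbation. Our contributions are as follows.

- We prove an incoherence-free exact recovery theorem that contains (1.1) and improves without bound as $t/k$ grows.
- Under the same conditions we prove a smaller error bound than that of [1] for noisy data. For prediction, we replace the multi-rank sum by the t-SVD rank.
- We construct real-valued series showing that the dependence on $t,k,r,s$ is optimal up to an absolute constant.

Section 2 fixes notation, and Section 3 develops the spectral method. Section 4 states the recovery theory, and Section 5 concludes. The longer proofs are in the appendices.

## 2. Preliminaries

### 2.1. Tensor Algebraic Framework

Let $\mathcal X$ have size $t\times n_1\times\cdots\times n_p$, and put $n=n_1\cdots n_p$. Time indices start at $0$ and are read modulo $t$. The $n$ vectors $\mathcal X(:,i_1,\dots,i_p)$ are called *fibers*. For $k\le t$, the transform of [1] is

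$$\mathcal H_k(\mathcal X)(i,j,i_1,\dots,i_p)=k^{-1/2}\,\mathcal X(i+j,i_1,\dots,i_p),\qquad 0\le i<t,\quad 0\le j<k .$$

The unitary discrete Fourier transform along the last $p$ modes turns $\mathcal X$ into $n$ series $\boldsymbol x_\omega\in\mathbb C^t$. Write $X_\omega=\sqrt k\,\mathcal H_k(\boldsymbol x_\omega)$. The *t-SVD rank* of $\mathcal H_k(\mathcal X)$ is $\max_\omega\operatorname{rank}X_\omega$, and its *multi-rank sum*, denoted $r_s$ in [1], is $\sum_\omega\operatorname{rank}X_\omega$. Its *tensor nuclear norm* is

$$\|\mathcal H_k(\mathcal X)\|_\circledast=(nk)^{-1/2}N(\mathcal X),\qquad N(\mathcal X):=\sum_\omega\|X_\omega\|_* .$$

**Definition 2.1 (Rank class).** For integers $1\le r\le s$ with $r<k$, let $\mathfrak C(r,s)$ be the set of real tensors $\mathcal M$ such that $\mathcal H_k(\mathcal M)$ has t-SVD rank at most $r$ and multi-rank sum at most $s$.

### 2.2. The LRTC-TIDT Model

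Let $\mathcal P_\Omega$ retain the entries in a sampling set $\Omega$. The *minimum temporal sampling rate* $\rho(\Omega)$ is the smallest observed fraction of a fiber. Thus $\rho(\Omega)\ge1-h/t$ means that no fiber has more than $h$ missing entries. The noiseless and noisy models are

$$\min_{\mathcal X}\|\mathcal H_k(\mathcal X)\|_\circledast\quad\text{s.t.}\quad\mathcal P_\Omega(\mathcal X)=\mathcal P_\Omega(\mathcal M),\tag{2.1}$$

$$\min_{\mathcal X}\|\mathcal H_k(\mathcal X)\|_\circledast\quad\text{s.t.}\quad\|\mathcal P_\Omega(\mathcal X-\mathcal Y)\|_F\le\delta.\tag{2.2}$$

Both have solutions, because the objective is a norm.

### 2.3. Fourier Notation

Put $\kappa=t/k$, $\mathbb T=\mathbb R/\mathbb Z$, $\Gamma=\{0,1/t,\dots,(t-1)/t\}\subset\mathbb T$ and $\chi(\theta)=e^{2\pi\mathrm i\theta}$. We write $|\theta|$ for the distance from $\theta$ to $\mathbb Z$, $|B|$ for Lebesgue measure, and $\sharp$ for cardinality. The *spectrum* of $\boldsymbol z\in\mathbb C^t$ is $f(\theta)=\sum_iz_i\chi(-i\theta)$ for $\theta\in\Gamma$. Define a unit column vector and a unit row vector by

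$$\boldsymbol u(\theta)=t^{-1/2}(\chi(i\theta))_{0\le i<t},\qquad \boldsymbol a(\theta)=k^{-1/2}(\chi(j\theta))_{0\le j<k}.$$

The vectors $\boldsymbol u(\theta)$, $\theta\in\Gamma$, are orthonormal, and

$$\frac1t\sum_{\theta\in\Gamma}\boldsymbol a(\theta)^*\boldsymbol a(\theta)=\int_{\mathbb T}\boldsymbol a(\theta)^*\boldsymbol a(\theta)\,d\theta=\frac1kI_k.\tag{2.3}$$

## 3. Methodology

### 3.1. Recovery Beyond the Window

A small example shows why the length of the series matters. Let $k=2$, and let $\mathcal S$ be the cyclic shift. For real $\boldsymbol x$,

$$2\|\mathcal H_2(\boldsymbol x)\|_*=\|\boldsymbol x+\mathcal S\boldsymbol x\|_2+\|\boldsymbol x-\mathcal S\boldsymbol x\|_2.$$

At the all-ones series, the derivative in direction $\boldsymbol z$ is $2t^{-1/2}\sum_iz_i+\|\boldsymbol z-\mathcal S\boldsymbol z\|_2$. If $\boldsymbol z$ is supported on $h<t$ consecutive indices, summation by parts and Cauchy–Schwarz give

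$$\Big|\sum_iz_i\Big|^2\le\frac{h(h+1)(h+2)}{12}\|\boldsymbol z-\mathcal S\boldsymbol z\|_2^2.$$

The gap is therefore recovered whenever $h(h+1)(h+2)<3t$, although (1.1) allows no missing entry. The gain comes from the factor $t^{-1/2}$ in the only term that can be negative. We now extend this mechanism to all ranks and patterns.

### 3.2. Univariate Time Series

If $\boldsymbol z$ has spectrum $f$, Fourier inversion gives

$$Z:=\sqrt k\,\mathcal H_k(\boldsymbol z)=\kappa^{-1/2}\sum_{\theta\in\Gamma}f(\theta)\,\boldsymbol u(\theta)\boldsymbol a(\theta).\tag{3.1}$$

Any $k$ of the Vandermonde rows $\boldsymbol a(\theta)$ are independent, so $\operatorname{rank}Z=\min\{k,\sharp\operatorname{supp}f\}$.

Fix $\Theta\subset\Gamma$ with $m=\sharp\Theta<k$. Let $P$ be the orthogonal projector onto the span of the $\boldsymbol u(\theta)$, $\theta\in\Theta$. Let $Q$, acting on rows from the right, be the orthogonal projector onto the span of the $\boldsymbol a(\theta)$, $\theta\in\Theta$. With $P^\perp=I-P$ and $Q^\perp=I-Q$, put

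$$w(\theta)=\|\boldsymbol a(\theta)Q^\perp\|_2^2\in[0,1],\qquad\theta\in\mathbb T.$$

**Lemma 3.1.** *We have $PZQ^\perp=0$ and*

$$\kappa^{-1}\sum_\Theta|f|\le\|PZ\|_*\le\kappa^{-1/2}\sum_\Theta|f|,\tag{3.2}$$

$$\frac1t\sum_\Gamma|f|\,w\le\frac{\|ZQ^\perp\|_*}k,\qquad\frac1t\sum_\Gamma|f|^2w\le\frac{\|ZQ^\perp\|_*^2}k,\tag{3.3}$$

$$\frac1t\sum_\Gamma(1-w)=\int_{\mathbb T}(1-w)=\frac mk.\tag{3.4}$$

*Moreover, $\sqrt w$ is $2k$-Lipschitz.*

**Lemma 3.2.** *Let $16\le\tau\le\kappa$ and $y=2/(k\tau)$. There is a set $E\subset\Gamma$ such that*

$$\frac{\sharp E}t\le\frac{10m}{k\tau},\qquad|E+[-y,y]|\le\frac{16m}{k\tau},\qquad\frac1t\sum_{\Gamma\setminus E}|f|\le9\sqrt m\,\tau^{m-1/2}\,\frac{\|ZQ^\perp\|_*}k$$

*if $m\ge1$. If $m=0$, the same holds with $E=\emptyset$ and with $9\sqrt m\,\tau^{m-1/2}$ replaced by $1$.*

*Proof.* Both lemmas are proved in Appendix A. ∎

Thus $\|ZQ^\perp\|_*$ controls the spectrum outside a small set, with no separation assumption on $\Theta$.

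### 3.3. Multidimensional Time Series

Let $\mathcal M\in\mathfrak C(r,s)$, and let $\Theta_\omega$ be the support of the spectrum of $\boldsymbol m_\omega$. Since $r<k$, the rank formula following (3.1) gives

$$\sharp\Theta_\omega\le r,\qquad\sum_\omega\sharp\Theta_\omega\le s.\tag{3.5}$$

Let $P_\omega,Q_\omega,w_\omega$ be associated with $\Theta_\omega$, so that $M_\omega=P_\omega M_\omega Q_\omega$. For a perturbation $\mathcal Z$, let $f_\omega$ be the spectrum of $\boldsymbol z_\omega$, and set

$$F=\max_{\omega,\theta}|f_\omega(\theta)|,\qquad S=\frac1t\sum_{\omega,\theta}|f_\omega(\theta)|,\qquad R=\sum_\omega\|Z_\omega Q_\omega^\perp\|_*.$$

For any matrix $A$, the sum $PAQ+P^\perp AQ^\perp$ is the mean of $A$ and $(2P-I)A(2Q-I)$. Hence $\|A\|_*\ge\|PAQ\|_*+\|P^\perp AQ^\perp\|_*$. Since $P_\omega Z_\omega Q_\omega^\perp=0$, it follows that

$$\|M_\omega+Z_\omega\|_*\ge\|M_\omega\|_*-\|P_\omega Z_\omega\|_*+\|Z_\omega Q_\omega^\perp\|_*.\tag{3.6}$$

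Summing and using (3.2), we obtain

$$N(\mathcal M+\mathcal Z)\ge N(\mathcal M)+R-sF/\sqrt\kappa.\tag{3.7}$$

It remains to bound $sF$ by a multiple of $R$. Writing $1=(1-w_\omega)+w_\omega$ and applying Lemma 3.1 gives

$$S\le(sF+R)/k.\tag{3.8}$$

If every fiber of $\mathcal Z$ has at most $h$ nonzero entries, the Fourier transform and its inverse give, as in [6],

$$F\le h\sqrt n\,\|\mathcal Z\|_\infty\le hS,\tag{3.9}$$

where $\|\mathcal Z\|_\infty$ is the largest modulus of an entry.

## 4. Recovery Theory

### 4.1. Temporal Gain Factor

**Definition 4.1.** Put $\gamma=(t/k)^{1/(2r+1)}$. The *temporal gain factor* is

$$\Phi=1+(2r+1)(\gamma-1).$$

From $\ln\gamma\le\gamma-1\le\gamma\ln\gamma$ we get

$$\max\{1+\ln\kappa,\ r(\gamma-1)\}\le\Phi\le\gamma\min\{3r,\ 1+\ln\kappa\}.\tag{4.1}$$

So $\Phi$ has order $1+\ln(t/k)$ when $\ln(t/k)\le r$, and order $r(t/k)^{1/(2r+1)}$ otherwise.

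### 4.2. Main Results

**Theorem 4.1 (Exact recovery).** *Let $\mathcal M\in\mathfrak C(r,s)$ and $\rho(\Omega)\ge1-h/t$, where $h\ge1$ is an integer. Suppose that one of the following holds:*

- *(a)* $\displaystyle h<\frac ks\cdot\frac1{1+\sqrt{k/t}}$;
- *(b)* $\displaystyle h\le\frac1{30}\cdot\frac ks\Big(\frac tk\Big)^{1/(2r+1)}$;
- *(c)* $\displaystyle h\le10^{-4}\,\frac ks\,\Phi$, *and either $s\le k/4$ or $h\ge r$.*

*Then $\mathcal M$ is the unique solution of (2.1).*

*Proof.* Take $\delta=0$ in Theorem 4.2. ∎

**Theorem 4.2 (Stable recovery).** *Assume the hypotheses of Theorem 4.1. Put $\alpha=\frac{hs}{k-hs}\sqrt{k/t}<1$ in case (a), and $\alpha=1/2$ in cases (b) and (c). If $\|\mathcal P_\Omega(\mathcal M-\mathcal Y)\|_F\le\delta$, every solution $\hat{\mathcal M}$ of (2.2) satisfies*

$$\|\hat{\mathcal M}-\mathcal M\|_F\le\Big(2+\frac{2\sqrt{\alpha(1+\alpha)}}{1-\alpha}\sqrt{\frac{nt}s}\Big)\delta.$$

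*Proof.* See Appendix C. ∎

To compare with [1], let $r$ and $s$ be the exact ranks. The incoherence condition of [1] bounds the squared Frobenius norm of each of the $k$ horizontal slices of the right singular tensor by $\mu r/(kn)$. These squared norms sum to at least $s/n$, so $\mu r\ge s$. With $h=(1-\rho(\Omega))t\ge1$, condition (1.1) therefore implies $h<k/(2s(s+1))$.

This forces $s<k/4$, and it implies (a) with $\alpha\le1/3$. Part (a) alone thus enlarges the bound on $h$ by a factor of at least $s+1$. Parts (b) and (c) gain a further factor that is unbounded in $t/k$. For $\alpha\le1/2$ our error factor is at most $2+\sqrt{12nt/s}$, whereas the factor in [1, Theorem 4.2] is at least $2+4\sqrt{nt}$.

The next theorem shows that only the constant in (c) can be improved.

**Theorem 4.3 (Failure above the threshold).** *There is an absolute constant $C$ with the following property. Let $1\le r<k\le t$ and $s=qr$, where $q$ divides both $t$ and $n_1$. For every integer $h$ with*

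$$C\,\frac ks\,\Phi\le h\le t,$$

*there exist $\mathcal M\in\mathfrak C(r,s)$ and $\Omega$ with $\rho(\Omega)\ge1-h/t$ such that $\mathcal M$ is not a solution of (2.1). If $q=1$, the missing entries can be taken to be the last $h$ time slices.*

*Proof.* See Appendix D. ∎

**Corollary 4.4.** *Let $s=qr\le k/4$, with $q$ as above. Let $h^*\le t$ be the largest integer such that (2.1) uniquely recovers every $\mathcal M\in\mathfrak C(r,s)$ from every $\Omega$ with $\rho(\Omega)\ge1-h^*/t$. Then*

$$\tfrac12\,10^{-4}\,\frac ks\,\Phi\le h^*\le C\,\frac ks\,\Phi.$$

*Proof.* Part (a) gives $h^*\ge1$, and part (c) gives $h^*\ge\lfloor10^{-4}k\Phi/s\rfloor$. Theorem 4.3 gives the upper bound. ∎

When whole time slices are missing, the spatial size drops out of the condition.

**Proposition 4.5 (Prediction).** *Suppose that all fibers are missing the same set of at most $h$ times. Then Theorem 4.1 holds with $s$ replaced by $r$ in (a)–(c). In particular, for $r\le k/4$, the largest horizon over which (2.1) exactly predicts every series of temporal Hankel t-SVD rank at most $r$ has order $(k/r)\Phi$.*

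*Proof.* For a feasible perturbation, each $\boldsymbol z_\omega$ has at most $h$ nonzero entries. Apply Lemma C.1 to $\boldsymbol z_\omega$ with $n=1$ and $s=r$. Together with (3.2) and (3.6), it shows that $\|M_\omega+Z_\omega\|_*>\|M_\omega\|_*$ unless $\boldsymbol z_\omega=0$. The upper bound on the horizon is Theorem 4.3 with $q=1$. ∎

### 4.3. Discussion

The proofs of (a) and (b) use $h$ only through (3.9). They remain valid if $h$ is the *average* number of missing entries per fiber, which is the quantity used in [3, 4].

The constants in (b) and (c) are not optimized, and (a) is numerically the best of the three unless $t/k$ is very large. If $s>k/4$ and $h<r$, then (c) does not apply. In that range, (b) still matches Theorem 4.3 up to a factor $O(\min\{r,1+\ln\kappa\})$, by (4.1). Finally, our optimality statement concerns model (2.1) over the whole class $\mathfrak C(r,s)$. Other estimators, or smaller classes of series, may tolerate more missing entries.

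## 5. Conclusion

We determined, up to absolute constants, how many arbitrarily placed missing entries LRTC-TIDT tolerates in the range of Corollary 4.4. No incoherence is needed. At fixed window and rank, the threshold grows first logarithmically in the length of the series and then as its $1/(2r+1)$-th power. The sharp constants, and the remaining factor when $s>k/4$ and $h<r$, are left open.

## Appendix A. Proofs of Lemmas 3.1 and 3.2

### A.1. Proof of Lemma 3.1

The matrix $PZ$ is the part of (3.1) indexed by $\Theta$. This gives $PZQ^\perp=0$ and the upper bound in (3.2).

Write $f=\varepsilon|f|$ with $|\varepsilon|=1$, and let $G$ be the matrix (3.1) with $\varepsilon$ in place of $f$. By (2.3), $G^*G=I_k$. Also

$$\operatorname{tr}(G^*PZ)=\kappa^{-1}\sum_\Theta|f|,\qquad\operatorname{tr}(G^*ZQ^\perp)=\kappa^{-1}\sum_\Gamma|f|w.$$

Duality gives the lower bound in (3.2) and the first inequality in (3.3). The second follows from $\|ZQ^\perp\|_F^2=\kappa^{-1}\sum_\Gamma|f|^2w$. Since $1-w=\boldsymbol aQ\boldsymbol a^*$, identity (2.3) gives (3.4).

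Finally, multiplying $\boldsymbol a(\theta)$ by $\chi(-(k-1)\theta/2)$ does not change $w$. The derivative of this product has norm $2\pi\sqrt{(k^2-1)/12}<2k$. ∎

### A.2. Proof of Lemma 3.2

The case $m=0$ is (3.3), so let $m\ge1$. We combine the covering argument of Cartan's lemma with an annihilating polynomial of the kind used for clustered Vandermonde matrices in [9, 10].

Let $\epsilon_1(\theta)\le\dots\le\epsilon_m(\theta)$ be the distances in $\mathbb T$ from $\theta$ to the points of $\Theta$. The function

$$\Delta(\theta)=k\min_j\epsilon_j(\theta)/j$$

is $k$-Lipschitz.

*Step 1: sublevel sets.* We claim that

$$|\{\Delta<v\}|\le\frac{4mv}k\quad(v>0),\qquad\frac1t\,\sharp\{\theta\in\Gamma:\Delta(\theta)<v\}\le\frac{5mv}k\quad(v\ge2/\kappa).\tag{A.1}$$

For the first bound we may assume $4mv<k$. Each point with $\Delta<v$ is, for some $j$, the center of an open arc of length $2jv/k$ that contains at least $j$ points of $\Theta$. Cover a compact subset of $\{\Delta<v\}$ by a minimal finite family of such arcs. No point lies in three of them, so their total length is at most $2m\cdot2v/k$. Inner regularity gives the first bound.

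For the second, the arcs of length $1/t$ centered at the counted grid points have disjoint interiors. They lie in $\{\Delta<v+1/(2\kappa)\}\subset\{\Delta<5v/4\}$.

*Step 2: a pointwise bound.* We claim that

$$\sqrt{w(\theta)}\ge\big(\tfrac12\min\{\Delta(\theta),\tfrac12\}\big)^m.\tag{A.2}$$

We may take $\theta\notin\Theta$. Label $\Theta$ so that $|\theta-\theta_j|=\epsilon_j$. Put

$$d=\Big\lfloor\frac k{m+1}\Big\rfloor\ge\frac k{2(m+1)},\qquad d_0=k-md\ge\frac k{m+1},\qquad d_j=\min\Big\{d,\Big\lfloor\frac1{2\epsilon_j}\Big\rfloor\Big\}\quad(1\le j\le m).$$

The polynomial

$$\phi(\xi)=\Big(\sum_{l=0}^{d_0-1}\chi(l(\xi-\theta))\Big)\prod_{j=1}^m\frac{1-\chi(d_j(\xi-\theta_j))}2$$

has frequencies in $\{0,\dots,k-1\}$ and vanishes on $\Theta$. Its coefficient vector $\boldsymbol c$ thus satisfies $\phi=\sqrt k\,\boldsymbol a\boldsymbol c$ and $Q\boldsymbol c=0$. Each factor of the product has modulus at most $1$, so Parseval's identity gives $\|\boldsymbol c\|_2\le\sqrt{d_0}$. Therefore

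$$\sqrt{w(\theta)}\ge\frac{|\phi(\theta)|}{\sqrt{kd_0}}\ge\frac1{\sqrt{m+1}}\prod_{j=1}^m\sin(\pi d_j\epsilon_j).$$

We have $\min\{d\epsilon_j,\frac14\}\le d_j\epsilon_j\le\frac12$, and $\sin\pi x\ge2\sqrt2\,x$ on $[0,\frac14]$. So the $j$-th sine is at least $\sqrt2\,\frac j{m+1}\min\{\Delta,\frac12\}$.

It remains to check that $2^{3m/2}m!/(m+1)^{m+1/2}\ge1$. This quantity equals $1$ at $m=1$. Its ratio to its predecessor is $2^{3/2}(1+1/m)^{-m-1/2}\ge1$. This proves (A.2).

*Step 3: the exceptional set.* Take $E=\{\theta\in\Gamma:\Delta(\theta)<2/\tau\}$. Since $E+[-y,y]\subset\{\Delta<4/\tau\}$, the two size bounds follow from (A.1).

Write $R_0=\|ZQ^\perp\|_*$. Where $\Delta\ge\frac12$ we have $w\ge16^{-m}$. By (3.3), these grid points contribute at most $16^mR_0/k\le4\tau^{m-1/2}R_0/k$ to $\frac1t\sum|f|$.

On $E'=\{\theta\in\Gamma:2/\tau\le\Delta<\frac12\}$, bound (A.2) gives $w^{-1}\le\int_\Delta^\infty2m\,4^mv^{-2m-1}dv$. By (A.1),

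$$\frac1t\sum_{E'}w^{-1}\le\int_{2/\tau}^\infty\frac{5mv}k\,2m\,4^mv^{-2m-1}\,dv\le\frac{20m}k\tau^{2m-1}.$$

By Cauchy–Schwarz and (3.3), $E'$ contributes at most $\sqrt{20m}\,\tau^{m-1/2}R_0/k$. Finally, $4+\sqrt{20m}\le9\sqrt m$. ∎

## Appendix B. An Uncertainty Principle for Sparse Fibers

The next inequality is due to Nazarov [7], with an unspecified absolute constant. We include a proof to make the constant explicit. It uses the following theorem of Akhtari and Vaaler [8]. If a trigonometric polynomial $g$ has nonzero coefficients $c_0,\dots,c_{m-1}$, listed by increasing frequency, then $|c_j|\le\binom{m-1}j\exp\int_{\mathbb T}\ln|g|$. In particular,

$$\|g\|_\infty\le2^{m-1}\exp\int_{\mathbb T}\ln|g|.\tag{B.1}$$

**Lemma B.1.** *If $g$ is a trigonometric polynomial with at most $m$ terms, and $B\subset\mathbb T$ has measure $\beta\le2/3$, then*

$$\int_{\mathbb T}|g|\le e^{4m\beta}\int_{\mathbb T\setminus B}|g|.$$

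*Proof.* Put $I=\int_{\mathbb T\setminus B}|g|$. We induct on the exact number $m$ of terms. The case $m=1$ follows from $(1-\beta)^{-1}\le e^{2\beta}$, valid for $\beta\le2/3$.

If $\beta\ge1/3$, Jensen's inequality gives

$$\int\ln|g|\le\beta\ln\|g\|_\infty+(1-\beta)\ln\frac I{1-\beta}.$$

With (B.1) and $\beta(1-\beta)\ge2/9$, this yields

$$\|g\|_\infty\le\frac{2^{(m-1)/(1-\beta)}}{1-\beta}I\le2^{m/(1-\beta)}I\le e^{4m\beta}I.$$

Now let $m\ge2$ and $\beta<1/3$. The infimum of $I$ over sets of measure $\beta$ depends only on the distribution of $|g|$. We may therefore translate the frequencies and divide them by a common divisor. In this way we arrange that $g=g_0+g_1$, where $g_0$ has $m_0$ even frequencies, $g_1$ has $m_1$ odd frequencies, and $1\le m_0\le m_1$. Put

$$B_0=B\cup(B+\tfrac12),\qquad B_1=B\cap(B+\tfrac12),\qquad G=\mathbb T\setminus B_0,\qquad D=B_0\setminus B.$$

The sets $G$, $D$, $D+\frac12$, $B_1$ partition $\mathbb T$. Write $I_G=\int_G|g|$ and $I_D=\int_D|g|$, so that $I=I_G+I_D$. Put

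$$Y=\int_{B_0}|g_0|=2\int_D|g_0|+\int_{B_1}|g_0|,\qquad A_j=e^{4m_j|B_j|}.$$

Since $2g_j(\xi)=g(\xi)\pm g(\xi+\frac12)$ and $G+\frac12=G$, we have $\int_G|g_j|\le I_G$ for $j=0,1$.

*Case 1: $A_0\ge2$.* As $|B_0|\le2/3$, induction gives $Y\le(A_0-1)I_G$. On $D$, use $g_1=g-g_0$ and $g(\xi+\frac12)=2g_0(\xi)-g(\xi)$. These show that the integrals of $|g_1|$ and of $|g|$ over $\mathbb T\setminus B_1$ are both at most

$$J=I_G+2I_D+2\int_D|g_0|.$$

Induction applied to $g_1$ and $B_1$ gives

$$\int|g|\le J+\int_{B_1}|g_0|+(A_1-1)J\le A_1(I_G+2I_D+Y)\le A_0A_1I.$$

Since $|B_0|=\beta+|D|$, $|B_1|=\beta-|D|$ and $m_0\le m_1$, we have $A_0A_1\le e^{4m\beta}$.

*Case 2: $A_0<2$.* Then $\eta:=m_0|B_0|<1/2$. From $\|g_0\|_\infty\le m_0\int|g_0|$ we get $Y\le\eta(Y+I)$. Hence

$$I+Y\le I/(1-\eta)\le e^{2\eta}I\le e^{4m_0\beta}I.$$

Also $\int_{\mathbb T\setminus B}|g_1|\le I+Y$. Induction applied to $g_1$ and $B$ gives

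$$\int|g|\le I+Y+\int_B|g_1|\le e^{4m_1\beta}(I+Y)\le e^{4m\beta}I.\qquad∎$$

The same inequality is false on the grid $\Gamma$, as Dirac combs show. The following version, with an error term, suffices.

**Lemma B.2.** *Suppose that every fiber of $\mathcal Z$ has at most $h$ nonzero entries. For sets $E_\omega\subset\Gamma$ and $y>0$, put*

$$\nu=\frac1t\sum_\omega\sharp E_\omega,\qquad B=\bigcup_\omega(E_\omega+[-y,y]),\qquad T=\frac1t\sum_\omega\sum_{\Gamma\setminus E_\omega}|f_\omega|.$$

*If $|B|\le2/3$, then*

$$\Big(e^{-8h|B|}-\frac{h\nu}{2ty}\Big)F\le hT.$$

*Proof.* A cyclic time shift preserves every $|f_\omega|$, so assume that a largest entry of $\mathcal Z$ occurs at time $0$. Let $\boldsymbol c$ be $\sqrt n$ times the fiber containing it. By (3.9), $|c_0|\ge F/h$. The spectrum $\hat c$ of $\boldsymbol c$ satisfies $|\hat c|\le\sum_\omega|f_\omega|$.

The Fejér kernel $\mathcal K(\xi)=\sum_{|l|<t}(1-|l|/t)\chi(l\xi)$ has integral $1$ and satisfies $0\le\mathcal K(\xi)\le1/(4t|\xi|^2)$. Hence $\int_{|\xi|>y}\mathcal K\le1/(2ty)$. The polynomial

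$$g(\xi)=\sum_{|l|<t}\Big(1-\frac{|l|}t\Big)c_l\,\chi(-l\xi)=\frac1t\sum_{\theta\in\Gamma}\hat c(\theta)\mathcal K(\theta-\xi)$$

has at most $2h$ terms, and $\int|g|\ge|c_0|$. By Lemma B.1,

$$\frac Fh\,e^{-8h|B|}\le\frac1t\sum_{\omega,\theta}|f_\omega(\theta)|\int_{\mathbb T\setminus B}\mathcal K(\theta-\xi)\,d\xi\le T+\frac{\nu F}{2ty}.\qquad∎$$

## Appendix C. Proof of Theorem 4.2

We first bound $F$ in terms of $R$, and then derive the error estimate.

**Lemma C.1.** *Let $\Theta_\omega\subset\Gamma$ be any sets satisfying (3.5). Let $\mathcal Z$ be a complex tensor with at most $h$ nonzero entries per fiber. Under (a), (b) or (c), with $\alpha$ as in Theorem 4.2,*

$$sF\le\alpha\sqrt\kappa\,R.$$

*Proof.* Put $\lambda=hs/k$, and note that $\gamma^{r+1/2}=\sqrt\kappa$. If $\lambda<1$, then (3.8) and (3.9) give

$$sF\le\frac\lambda{1-\lambda}R.\tag{C.1}$$

This settles case (a).

For $16\le\tau\le\kappa$, apply Lemma 3.2 to each $\omega$. In the notation of Lemma B.2, with $y=2/(k\tau)$, we obtain

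$$h\nu\le\frac{10\lambda}\tau,\qquad h|B|\le\frac{16\lambda}\tau,\qquad shT\le9\lambda\sqrt r\,\tau^{r-1/2}R.\tag{C.2}$$

*Case (b).* Here $\lambda\le\gamma/30$. If $\gamma<24$, then $\lambda<4/5$, and (C.1) gives $sF\le5\lambda R\le\sqrt\kappa R/6$.

Otherwise take $\tau=2\gamma/3$, so that $\lambda\le\tau/20$ and $h\nu\le1/2$. From $F\le hS\le h\nu F+hT$ and (C.2),

$$sF\le18\lambda\sqrt r\,\tau^{r-1/2}R\le0.9\sqrt r\,(2/3)^{r+1/2}\sqrt\kappa\,R\le\tfrac12\sqrt\kappa\,R.$$

The last step uses $\sqrt r\,(2/3)^r\le2/3$ for integers $r\ge1$.

*Case (c) with $\lambda\ge r/4$.* Either alternative in (c) now gives $h\ge r$. Take $\tau=64\lambda/r\ge16$. By (4.1), $\tau\le0.0192\gamma\le e^{-3}\gamma$. By (C.2), $h|B|\le r/4$, so $|B|\le1/4$. Lemma B.2 yields

$$\Big(e^{-2r}-\frac{5\lambda}{2\kappa}\Big)sF\le AR,\qquad A:=9\lambda\sqrt r\,\tau^{r-1/2}=\tfrac9{64}r^{3/2}\tau^{r+1/2}.$$

Since $r^{3/2}\le e^r$, we have $A\le\frac14e^{-2r}\sqrt\kappa$. Also $5\lambda/(2\kappa)\le A/\sqrt\kappa\le\frac14e^{-2r}$. Thus $sF\le\frac13\sqrt\kappa R$.

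*Case (c) with $\lambda<r/4$.* Either alternative in (c) now gives $s\le k/4$. By (C.1), we may assume $\lambda>1/3$. We claim that

$$\lambda\le(\ln\kappa)/50.\tag{C.3}$$

If $\ln\gamma\ge7$, then $\ln\kappa\ge14r>56\lambda$. If $\ln\gamma<7$, convexity gives $\gamma-1\le157\ln\gamma$, so $\lambda\le10^{-4}(1+157\ln\kappa)$. As $\lambda>1/3$, this forces $\ln\kappa\ge1$, and (C.3) follows.

Take $E_\omega=\{\theta\in\Gamma:w_\omega(\theta)<1/4\}$ and $y=1/(8k)$. By the Lipschitz bound in Lemma 3.1, $w_\omega<9/16$ on $E_\omega+[-y,y]$. Equations (3.3) and (3.4) then give

$$\nu\le\frac{4s}{3k},\qquad|B|\le\frac{16s}{7k}\le\frac47,\qquad T\le\frac{4R}k.$$

Lemma B.2 yields

$$\Big(e^{-19\lambda}-\frac{16\lambda}{3\kappa}\Big)sF\le4\lambda R.$$

By (C.3), $e^{-19\lambda}\ge e^{6\lambda}/\sqrt\kappa\ge16\lambda/\sqrt\kappa$. The bracket is therefore at least $8\lambda/\sqrt\kappa$, and $sF\le\frac12\sqrt\kappa R$. ∎

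*Proof of Theorem 4.2.* Write $\hat{\mathcal M}-\mathcal M=\mathcal W+\mathcal Z$, where $\mathcal W$ is supported on $\Omega$ and $\mathcal Z$ on its complement. Then $\|\mathcal W\|_F\le2\delta$, and

$$N(\mathcal W)\le\sum_\omega\sqrt k\,\|W_\omega\|_F\le k\sqrt n\,\|\mathcal W\|_F\le2k\sqrt n\,\delta.$$

Optimality of $\hat{\mathcal M}$, (3.7) and Lemma C.1 give

$$N(\mathcal M)\ge N(\mathcal M+\mathcal Z)-N(\mathcal W)\ge N(\mathcal M)+(1-\alpha)R-2k\sqrt n\,\delta.$$

Hence $R\le2k\sqrt n\,\delta/(1-\alpha)$. By Parseval's identity, (3.8) and Lemma C.1,

$$\|\mathcal Z\|_F^2\le FS\le\frac{\alpha\sqrt\kappa\,(\alpha\sqrt\kappa+1)}{sk}R^2\le\frac{4\alpha(1+\alpha)}{(1-\alpha)^2}\cdot\frac{nt}s\,\delta^2.$$

Taking the square root and adding $\|\mathcal W\|_F$ completes the proof. ∎

## Appendix D. Proof of Theorem 4.3

The proof has three parts: a criterion for failure, a univariate construction, and an extension to tensors.

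### D.1. A Criterion for Failure

**Lemma D.1.** *Let $\boldsymbol z$ be real and supported in $\{0,\dots,L-1\}$. Let $\Theta=-\Theta\subset\Gamma$ satisfy $1\le\sharp\Theta\le r<k$, and suppose that*

$$\|ZQ^\perp\|_*<\|PZ\|_*.\tag{D.1}$$

*Then there are real series $\boldsymbol v,\boldsymbol v'$ that agree outside $\{0,\dots,L-1\}$, with $\operatorname{rank}\mathcal H_k(\boldsymbol v)\le r$ and $\|\mathcal H_k(\boldsymbol v')\|_*<\|\mathcal H_k(\boldsymbol v)\|_*$.*

*Proof.* A small change of $z_0$ preserves (D.1) and makes $f$ nonzero on $\Theta$. Let $\boldsymbol v$ have spectrum $-f\mathbf 1_\Theta$. Then $\boldsymbol v$ is real, and $M=\sqrt k\,\mathcal H_k(\boldsymbol v)=-PZ$ has column and row projectors $P$ and $Q$.

Let $M=U\Sigma V^{\mathrm T}$ be a skinny SVD. The one-sided derivative of the nuclear norm at $M$ in direction $Z$ is $\langle UV^{\mathrm T},Z\rangle+\|P^\perp ZQ^\perp\|_*$ [11]. This equals $-\|PZ\|_*+\|ZQ^\perp\|_*<0$. Take $\boldsymbol v'=\boldsymbol v+\epsilon\boldsymbol z$ with $\epsilon>0$ small. ∎

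### D.2. The Univariate Construction

**Lemma D.2.** *There is an absolute constant $C$ such that the hypotheses of Lemma D.1 can be met whenever $C(k/r)\Phi\le L\le t$.*

*Proof.* Let $K$ be a sufficiently large absolute constant, and take $C=16K^2$. The constants $C_1,C_2,C_3$ below are absolute and independent of $K$. Represent $\Gamma$ by points of $(-\frac12,\frac12]$.

For integers $b,\ell$ chosen below, let $\boldsymbol z$ be the $\ell$-fold convolution of the uniform distribution on $\{0,\dots,b-1\}$. It has the required support if $\ell b\le L$. Its spectrum satisfies $|f(\theta)|=|\sin(\pi b\theta)/(b\sin\pi\theta)|^\ell$, so

$$|f(\theta)|\le\min\{1,(2b|\theta|)^{-\ell}\},\qquad|f(\theta)|\ge2^{-\ell}\ \text{ for }|\theta|\le\tfrac1{2b}.\tag{D.2}$$

For $\Theta=\{\theta_1,\dots,\theta_m\}$, put $\psi(\theta)=\prod_j(\theta-\theta_j)$ and $\Lambda=\operatorname{diag}(2\pi\mathrm ij)_{0\le j<k}$. The projector $Q^\perp$ annihilates the Lagrange interpolant of $\boldsymbol a$ at $\Theta$. The Hermite–Genocchi formula for the interpolation remainder [12] gives

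$$\boldsymbol a(\theta)Q^\perp=\psi(\theta)\int\boldsymbol a\Big(c_0\theta+\sum_{j=1}^mc_j\theta_j\Big)\Lambda^mQ^\perp\,dc.\tag{D.3}$$

The integral is over the simplex $c_j\ge0$, $\sum_{j=0}^mc_j=1$, with total mass $1/m!$. In particular,

$$\sqrt{w(\theta)}\le|\psi(\theta)|\,(2\pi k)^m/m!.\tag{D.4}$$

*Case 1: $r\le3(1+\ln\kappa)$.* By (4.1), $r\gamma\le4\Phi$. Take $\ell=r+2$ and $b=\lceil Kk\gamma/r\rceil$. Then

$$\ell b\le6Kk\gamma\le24K(k/r)\Phi\le L\le t.$$

Let $\Theta=\{j/t:|j|\le r/2\}$, with $0$ removed if $r$ is even. Then $\sharp\Theta=r$ and $\Theta\subset[-\frac1{2b},\frac1{2b}]$. By (3.1) and (D.2),

$$\|PZ\|_*\ge\|\boldsymbol u(\theta_1)^*Z\|_2\ge2^{-r-2}\kappa^{-1/2}.\tag{D.5}$$

Put $g=f\psi$ and $G_c=\sum_\Gamma g(\theta)\boldsymbol u(\theta)\boldsymbol a(c\theta)$ for $0\le c\le1$. Translating the argument of $\boldsymbol a$ multiplies it by a unitary diagonal matrix. Hence (D.3) gives

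$$\|ZQ^\perp\|_*\le\kappa^{-1/2}\frac{(2\pi k)^r}{r!}\max_c\|G_c\|_*.$$

Partition $\Gamma$ into sets $\Gamma_j$ on which $|\theta-j/k|\le1/(2k)$. On $\Gamma_j$, expand

$$\boldsymbol a(c\theta)=\sum_{l\ge0}\frac{c^l(\theta-j/k)^l}{l!}\,\boldsymbol a(cj/k)\Lambda^l.$$

The $l$-th term contributes to $G_c$ a matrix of rank at most one and norm at most $\pi^l\|g\|_{\ell^2(\Gamma_j)}/l!$. By Cauchy–Schwarz with weights $1+j^2$,

$$\|G_c\|_*\le e^\pi\sum_j\|g\|_{\ell^2(\Gamma_j)}\le C_1\Big(\sum_\Gamma|g(\theta)|^2(1+k^2\theta^2)\Big)^{1/2}.$$

Put $x(\theta)=\max\{1,2b|\theta|\}$. Then $|\psi|\le b^{-r}x^r$, so $|g|\le b^{-r}x^{-2}$ by (D.2). Since $k\le rb$, we have $1+k^2\theta^2\le2r^2x^2$. Since $b\le t$, we have $\sum_\Gamma x^{-2}\le C_2t/b$. Combining these bounds with $r!\ge(r/e)^r$ gives

$$\|ZQ^\perp\|_*\le C_3\,r\,\frac{(2\pi)^r}{r!}\Big(\frac kb\Big)^{r+1/2}\le C_3\,r^{3/2}(2\pi e)^rK^{-r-1/2}\kappa^{-1/2}.$$

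For large $K$, this is smaller than the right side of (D.5) for every $r\ge1$.

*Case 2: $r>3(1+\ln\kappa)$.* Put

$$J=\Big\lfloor\frac{r-1}2\Big\rfloor\ge\frac r4,\qquad\sigma=\frac{\lceil\kappa/K\rceil}t,\qquad W=J\sigma,\qquad\Theta=\{j\sigma:|j|\le J\}.$$

Then $1/(Kk)\le\sigma\le1/k$ and $W<1/2$. Also $m=2J+1\in\{r-1,r\}$, and $tW$ is a positive integer. Take $\ell=\lfloor2+\ln\kappa\rfloor$ and $b=\lceil K/W\rceil$. Then $2\le\ell\le m$, $\kappa\le e^\ell$, and

$$\ell b\le16K^2(k/r)(1+\ln\kappa)\le L.$$

We claim that $\sqrt w\le(4\pi/K)^\ell$ at every grid point with $|\theta|\le W$. If $\kappa\le K$, all such points belong to $\Theta$, and $w=0$. Otherwise $\sigma\le2/(Kk)$, and $|\psi(\theta)|\le m!\,\sigma^m$ because the $j$-th nearest node is within $j\sigma$ of $\theta$. The claim then follows from (D.4).

There are at most $3tW$ such grid points. By (D.2) and $\ell\ge2$, the remaining points satisfy $\sum_{|\theta|>W}|f(\theta)|\le2tW(2K)^{-\ell}$. Since $tW\le J\kappa$, formula (3.1) gives

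$$\|ZQ^\perp\|_*\le\kappa^{-1/2}\sum_\Gamma|f|\sqrt w\le5J\sqrt\kappa\,(4\pi/K)^\ell.$$

On the other hand, $1/(2b)\ge W/(4K)$. So at least $J/(4K)$ points of $\Theta$ satisfy $|\theta|\le1/(2b)$. By (3.2) and (D.2), $\|PZ\|_*\ge2^{-\ell}J/(4K\kappa)$. Therefore

$$\frac{\|ZQ^\perp\|_*}{\|PZ\|_*}\le20K\kappa^{3/2}\Big(\frac{8\pi}K\Big)^\ell\le20K\Big(\frac{8\pi e^{3/2}}K\Big)^\ell.$$

As $\ell\ge2$, this is less than $1$ for large $K$. ∎

### D.3. Multidimensional Extension

Put $L=\min\{qh,t\}$. If $L<t$, then $L\ge C(k/r)\Phi$, and Lemmas D.1 and D.2 supply $\boldsymbol v$ and $\boldsymbol v'$. After a cyclic shift, they differ only at the last $L$ times. If $L=t$, take $\boldsymbol v$ to be the all-ones series and $\boldsymbol v'=0$.

For $\boldsymbol x\in\mathbb R^t$, define

$$\mathcal L(\boldsymbol x)(i,i_1,\dots,i_p)=\begin{cases}x_i,&i_1\equiv i\pmod q,\\0,&\text{otherwise.}\end{cases}$$

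Since $q\mid n_1$, the unitary spatial transform of $\mathcal L(\boldsymbol x)$ vanishes outside $q$ frequencies. At these frequencies it consists of the series $(\sqrt n/q)\,x_i\,\chi(-ij/q)$, $0\le j<q$. Since $q\mid t$, each modulation multiplies the Hankel matrix on both sides by unitary diagonal matrices. Hence

$$\|\mathcal H_k(\mathcal L(\boldsymbol x))\|_\circledast=\|\mathcal H_k(\boldsymbol x)\|_*,\qquad\mathcal M:=\mathcal L(\boldsymbol v)\in\mathfrak C(r,qr).$$

Declare an entry missing when $i$ is among the last $L$ times and $i_1\equiv i\pmod q$. Each fiber loses $L/q\le h$ entries. The tensor $\mathcal L(\boldsymbol v')$ is feasible for (2.1) and has a smaller objective value than $\mathcal M$. For $q=1$, the missing entries are exactly the last $h$ time slices. ∎
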